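# Two-Input Fuzzy Systems under Slope Bounds. Exact Asymptotics and a Monge–Ampère Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expert bounds make a fuzzy regression system consistent however fast its number of rules grows. We determine, to first order, what such a system learns when it has two inputs, triangular memberships, and slopes confined to a convex body $K$. The data are i.i.d., with positive Lipschitz design density and noise scale on the unit square. The number $m$ of rules is nonrandom, and $m/\sqrt n\to\infty$.

For least squares (with finite noise variance) and quantile regression (with positive error density at the quantile), the fit agrees with a deterministic penalized approximation of the true surface, up to a squared error $o_P(\tau_n)$. Here $\tau_n^2\sim\log(\min(m,n)/\sqrt n)/(4\pi n)$. The penalty is generated by the noise. It has weight $\tau_n$ and is given by the solution of $\det\nabla^2V=V^{-2}$ on $K$.

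Consequently, the worst-case squared error has exact order $\tau_n$, which exceeds the minimax order. For least squares, with true slopes bounded away from $\partial K$, we obtain the exact bias of smooth linear functionals. Their plug-in estimators are in general not root-$n$ consistent. The method also yields the limiting constant in planar optimal matching with distance cost.

**Keywords:** fuzzy systems, expert knowledge, Lipschitz regression, quantile regression, critical dimension, Monge–Ampère equation, optimal matching.

## 1 Introduction and motive

Most nonparametric methods need a careful limit on model complexity. Landajo (2007) argued that a fuzzy system (FS) can use expert knowledge in its place. Building on Newey and Powell (2003), he proved that bounds on the level and oscillation of the regression surface make least squares and quantile learning consistent for any diverging number of rules. He also expected smooth functionals of FS estimators to be asymptotically normal.

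This leaves open what the surplus rules do. They fit noise, as far as the bounds allow. The amount they can fit depends on how much of the permitted slope is left unused, so the estimator has an incentive to distort the true surface.

We compute this distortion for the two-input version of Landajo's first example. Two inputs are the critical case for a slope bound: logarithmically many length scales contribute comparable amounts of noise, and all of them compete for the same slope. The outcome of this competition is governed by a Monge–Ampère equation on the set of slopes that the expert permits. Its solution determines the fit to first order (Theorem 1), the order of the worst-case error (Theorem 2), and the bias of least squares functionals (Theorem 3).

Earlier work describes the two sides of this critical case. For classes with a finite entropy integral there is a theory of root-$n$ normality for plug-in estimators (e.g., Chen and Shen, 1998; Nickl, 2007). Schmidt-Hieber and Zamolodtchikov (2022) obtained local rates for Lipschitz least squares with one input. For larger classes least squares can be suboptimal (Birgé and Massart, 1993; Kur *et al.*, 2024). At the critical entropy exponent, the Birgé–Massart bound on the squared error is $n^{-1/2}\log n$, against the minimax order $n^{-1/2}$ (Stone, 1982). A recent preprint (arXiv:2612.35456) studies risk and bias in convex and Lipschitz regression. We claim no priority for the mere order of the worst-case error of ordinary Lipschitz least squares. Our contribution is the identification of the limit, including its constants and its dependence on the expert's bounds and the number of rules.

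The closest mathematical antecedent is the matching theorem of Ajtai *et al.* (1984). Their lower bound builds a Lipschitz function one scale at a time, and stops when the slope becomes too large. We optimize a construction of this kind and match it with a dual one. Caracciolo *et al.* (2014) predicted the matching constant for quadratic cost, and Ambrosio *et al.* (2019) proved it by linearization. Convergence for the distance cost was posed as a problem by Talagrand (2014, Section 4.3). It follows from our lemmas (Theorem 4); we record this as a by-product, without a claim of priority. Treating the logarithm of the scale as time is also central to recent work on critical homogenization (Chatzigeorgiou *et al.*, 2022; Armstrong *et al.*, 2024).

Section 2 introduces the rule bases and the equation, and Section 3 describes the learning problem. Section 4 states the main results, and Section 5 treats matching. All proofs are in the Appendix.

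## 2 Slope bounds and their Monge–Ampère function. A brief excursion

Let $\mathbb X=[0,1]^2$. The expert supplies a compact convex set $K\subset\mathbb R^2$ with nonempty interior. Put $c_K(z)=\max_{p\in K}p\cdot z$ and

$$\Theta=\{\theta:\mathbb X\to\mathbb R\mid \theta(x)-\theta(x')\le c_K(x-x')\text{ for all }x,x'\}.\tag{1}$$

Equivalently, $\Theta$ consists of the Lipschitz functions with $\nabla\theta\in K$ almost everywhere. A centered disc gives the usual Lipschitz bound. The square $[-B,B]^2$ bounds each marginal effect, and $[0,B]^2$ adds monotonicity.

Place $m=(N+1)^2$ rules at the points $\mu_j$ of the grid of mesh $1/N$. Let $T_j$ be the product of the two triangular memberships of half-width $1/N$ centered at $\mu_j$. The $T_j$ sum to one, so the output of the FS is

$$g_m(x,\boldsymbol\delta)=\sum_j\delta_jT_j(x).\tag{2}$$

The rule consequents must respect the expert's bounds:

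$$\delta_j-\delta_{j'}\le c_K(\mu_j-\mu_{j'})\quad\text{for all }j,j'.\tag{3}$$

A function that satisfies the inequalities in (1) on a set $E$ extends to the plane, with the same inequalities, by McShane's formula $x\mapsto\inf_{x'\in E}\{\theta(x')+c_K(x-x')\}$. Hence the admissible systems form the set $\Pi\Theta$, where $\Pi$ is bilinear interpolation on the grid. We also allow $N=\infty$, with $\Pi$ the identity. This gives ordinary Lipschitz regression.

We use the following result (Le, 2022, Theorem 1.1, extending Cheng and Yau, 1977). *If $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open and convex and $\alpha>0$, then the problem $\det\nabla^2u=|u|^{-\alpha}$ in $\Omega$, $u=0$ on $\partial\Omega$, has a unique convex solution $u\in C^\infty(\Omega)\cap C(\overline\Omega)$.*

**Definition.** $V=V_K$ is the unique concave function, continuous on $K$ and smooth inside, such that

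$$\det\nabla^2V=V^{-2}\ \text{ in }\operatorname{int}K,\qquad V=0\ \text{ on }\partial K.\tag{4}$$

Inside $K$, the function $V$ is positive and its Hessian is negative definite. We denote its maximizer by $p_K$. □

## 3 The ingredients of learning

We observe $Y_t=\theta^*(X_t)+\sigma^*(X_t)\varepsilon_t$, $t=1,\dots,n$, with $\theta^*\in\Theta$.

**Assumption 1.** The pairs $(X_t,\varepsilon_t)$ are i.i.d., and $\varepsilon_t$ is independent of $X_t$. The law $P_X$ of $X_t$ has a density $\rho$ on $\mathbb X$. Both $\rho$ and $\sigma^*$ are positive and Lipschitz.

**Assumption 2 (least squares).** $E\varepsilon_t=0$, $E\varepsilon_t^2=1$, and the loss is $\ell(u)=u^2/2$. In this case put $a=\rho$ and $v=\rho\,\sigma^{*2}$.

**Assumption 2' (quantiles).** The distribution function of $\varepsilon_t$ has value $q\in(0,1)$ and derivative $f_0>0$ at zero. The loss is $\ell(u)=qu_++(1-q)u_-$. In this case put $a=f_0\rho/\sigma^*$ and $v=q(1-q)\rho$.

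**Assumption 3.** $N=N_n\le\infty$ is nonrandom, and $N^2/\sqrt n\to\infty$. □

The estimator $\hat\theta_n$ is any measurable solution of

$$\min_{\theta\in\Pi\Theta}Q_n(\theta),\qquad Q_n(\theta)=n^{-1}\sum_{t=1}^n\ell\big(Y_t-\theta(X_t)\big).\tag{5}$$

Integrals without a stated domain are over $\mathbb X$. We use the norm $\|u\|^2=\int u^2a\,dx$, which is equivalent to the ordinary $L_2$ norm. Define

$$\tau_n=\left[\frac{\log\big(\min(N^2,n)/\sqrt n\big)}{4\pi n}\right]^{1/2},\qquad \mathcal V(\theta)=\int\sqrt{v}\;V(\nabla\theta)\,dx.\tag{6}$$

Then $\sqrt n\,\tau_n\to\infty$. If there is at least one rule per observation, $\tau_n\sim\sqrt{\log n/(8\pi n)}$.

Finally, let $\bar\theta_n$ maximize over $\Theta$ the deterministic criterion

$$\bar F_n(\theta)=\tau_n\mathcal V(\theta)-\tfrac12\|\theta-\theta^*\|^2.\tag{7}$$

Convergence in $L_2$ within $\Theta$ implies weak convergence of gradients, so the concave functional $\mathcal V$ is upper semicontinuous. Hence $\bar\theta_n$ exists and is unique.

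## 4 What the constrained system learns

### 4.1 Least squares and quantile learning

A statement holds *uniformly* if it holds along every sequence of true surfaces $\theta^*=\theta_n^*\in\Theta$. These surfaces may attain the expert's bounds.

**Theorem 1.** Under Assumptions 1, 3, and either 2 or 2', the following hold.

(**i**) $\|\hat\theta_n-\bar\theta_n\|^2=o_P(\tau_n)$, uniformly.

(**ii**) $Q_n(\theta^*)-Q_n(\hat\theta_n)=\bar F_n(\bar\theta_n)+o_P(\tau_n)$, uniformly.

(**iii**) For each fixed $\theta^*\in\Theta$, we have $\|\hat\theta_n-\theta^*\|^2=o_P(\tau_n)$ and
$$\tau_n^{-1}\big[Q_n(\theta^*)-Q_n(\hat\theta_n)\big]\xrightarrow{P}\mathcal V(\theta^*).\qquad\square$$

**Theorem 2.** Under the same assumptions, the following hold.

(**i**) $\|\hat\theta_n-\theta^*\|^2\le\tau_n\big(V(p_K)\int\sqrt v+o_P(1)\big)$, uniformly.

(**ii**) For every nonempty open $O\subset K$ there are $c>0$ and smooth surfaces $\theta_n^*$, with gradients in $O$, such that $P(\|\hat\theta_n-\theta_n^*\|^2\ge c\tau_n)\to1$. □

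**Comments**

Problem (5) contains no penalty. Nevertheless, the fit behaves as if it paid the roughness penalty $-\tau_n\mathcal V$, even where the true surface is far from violating the bounds.

Averaging over about $\sqrt n$ cells estimates a conditional mean in $\Theta$ with squared error $O_P(n^{-1/2})$. Theorem 2 shows that every rule base of larger order loses this worst-case rate. A safety margin in the bounds does not restore it. The loss is, however, at most a factor of order $\sqrt{\log n}$.

Landajo also imposes a level bound $|\delta_j|\le B_1$. Since $\hat\theta_n-\theta^*$ is uniformly Lipschitz, Theorem 2 gives consistency in the supremum norm. Hence the level bound does not affect any of our results when $\sup|\theta^*|$ stays below $B_1$ by a fixed margin.

### 4.2 Smooth functionals

**Theorem 3.** Under Assumptions 1, 2 and 3, let $\theta^*$ be fixed, with $\nabla\theta^*$ almost everywhere in a compact subset of $\operatorname{int}K$. For every Lipschitz function $g$,

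$$\frac1{\tau_n}\int g\,(\hat\theta_n-\theta^*)\,dP_X\ \xrightarrow{P}\ \int\sqrt v\;\nabla V(\nabla\theta^*)\cdot\nabla g\,dx.\tag{8}$$

Unless $\theta^*$ is affine with gradient $p_K$, the limit is nonzero for some polynomial $g$. □

Whenever the limit is nonzero, $\sqrt n$ times the plug-in error diverges in probability. Thus the usual asymptotic normality, centered at the truth, does not follow from the conditions that give consistency. It fails even for infinitely smooth surfaces and Gaussian noise.

**Example 1 (Average derivatives).** Let $w$ be a $C^2$ weight that vanishes near $\partial\mathbb X$. Then $\int w\,\partial_1\theta\,dx=\int g\theta\,dP_X$ with $g=-\partial_1w/\rho$. So (8) gives the bias of the fitted average marginal effect.

**Example 2 (A Lipschitz bound).** For the unit disc, $V$ is radial, and (4) becomes
$$V(s)^2V'(s)V''(s)=s,\qquad V'(0)=0,\quad V(1)=0.$$
Write $\kappa_*=V(0)$. A numerical evaluation, not used in any proof, gives $\kappa_*\approx0.85$. For the disc of radius $B$, scaling gives $V(0)=\kappa_*B$ and $\nabla^2V(0)=-I/(\kappa_*B)$. For small slopes, the induced penalty is therefore approximately $\frac{\tau_n}{2\kappa_*B}\int\sqrt v\,|\nabla\theta|^2$, up to an additive constant.

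## 5 An application. Optimal matching in the plane

Let $K=-K$, so that $c_K$ is a norm; every norm on the plane arises in this way. Let $\mathsf W_n$ be the least cost of transporting the empirical law of $X_1,\dots,X_n$ to $P_X$, when moving unit mass from $x$ to $x'$ costs $c_K(x-x')$.

**Theorem 4.** If the $X_t$ are i.i.d. with a positive Lipschitz density $\rho$ on $\mathbb X$, then
$$\sqrt{\frac{4\pi n}{\log n}}\;\mathsf W_n\longrightarrow V_K(0)\int\sqrt\rho\,dx$$
in probability and in mean. □

In particular, for uniform points and Euclidean distance, $E\mathsf W_n\sim\kappa_*\sqrt{\log n/(4\pi n)}$.

## 6 Concluding remarks and further research

With two inputs, slope bounds replace complexity control only in part. They keep the worst-case error within a logarithmic factor of the optimum, but the surplus rules create a systematic distortion. Equation (4) computes that distortion from the expert's bounds.

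Our results are of first order. We have not determined the fluctuations around the bias (8), or the exact error rate at a fixed smooth surface. We have also not treated the quantile analogue of Theorem 3, or data-driven rule counts.

## Appendix. Mathematical proofs

After subtracting a linear function from the responses and from all surfaces, we may assume $0\in\operatorname{int}K$. Write $d_K$ for the distance to $K$, and $K_\delta=\{p\in K:\operatorname{dist}(p,\partial K)\ge\delta\}$. Let $z^\perp$ be the rotation of $z$ by a right angle. Constants $C$ never depend on $n$ or $\theta^*$.

### A.1 The noise, scale by scale

We work with a slightly more general noise. Let $e_t=\sigma(X_t)\tilde\varepsilon_t+\sigma_0(X_t)$, where the $\tilde\varepsilon_t$ are i.i.d., centered, of variance one, and independent of the inputs. The functions $\sigma,\sigma_0$ are Lipschitz, and $v=\rho(\sigma^2+\sigma_0^2)$ is positive. Define $\mathcal V$ by (6) with this $v$, and put
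$$\xi(f)=n^{-1}\sum_te_tf(X_t)-E[e_1f(X_1)].$$
Then
$$E\,\xi(f)^2\le n^{-1}\int f^2v.\tag{A.1}$$

Take scales $n^{-1/2}\le r<h\to0$ with $L=\log(h/r)\to\infty$, and set $\tau=\sqrt{L/(2\pi n)}$.

Fix a smooth nonincreasing function $\zeta$, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. The function $\phi_b(z)=-\zeta'(|z|/b)/(2\pi b|z|)$ is a smooth radial probability density supported in $|z|\le b$. For a fixed integer $M$, divide the scales into $M$ blocks:
$$r_i=he^{-iL/M},\qquad\zeta_i(\varrho)=\zeta(\varrho/r_{i-1})-\zeta(\varrho/r_i).$$
Then $\int_0^\infty\zeta_i\zeta_j\,d\varrho/\varrho=1_{i=j}L/M+O(1)$.

Let $\omega$ range over the unit circle, and let $\langle\cdot\rangle$ denote the average over $\omega$. A *gradient profile* is a map $k(\omega)=c\,\omega+\gamma'(\omega)\omega^\perp$. Here $c\in\mathbb R$, $\gamma$ is a smooth function on the circle, and the prime is the angular derivative. Equivalently, $k(z/|z|)/|z|$ is the gradient of $c\log|z|+\gamma(z/|z|)$.

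Given finitely many gradient profiles $k_\alpha$, including $k_0(\omega)=\omega$, define
$$Z_{i\alpha}(x)=\tau^{-1}\xi\big(\kappa_{i\alpha}(\cdot-x)\big),\qquad\kappa_{i\alpha}(z)=\frac{\zeta_i(|z|)}{2\pi|z|}\,k_\alpha(z/|z|).$$
Write $\mathbf Z=(Z_{i\alpha})$. This field vanishes at distance more than $h$ from $\mathbb X$, so (A.1) gives
$$\sup_xE|\mathbf Z(x)|^2\le C,\qquad E\int_{\mathbb R^2\setminus\mathbb X}|\mathbf Z|\le Ch.\tag{A.2}$$

The field $J=\sum_iZ_{i0}$ does not depend on $M$. Since $\operatorname{div}\sum_i\kappa_{i0}=\phi_r-\phi_h$, every Lipschitz $f$ on the plane satisfies
$$\xi(f*\phi_r-f*\phi_h)=\tau\int_{\mathbb R^2}J\cdot\nabla f.\tag{A.3}$$
The main object of study is $I_n(\theta)=\int_{\mathbb X}J\cdot\nabla\theta$.

For a number $v>0$, let $\mathbf G^v=(G_{i\alpha})$ be a centered Gaussian array with
$$E\,G_{i\alpha}G_{j\alpha'}^{\top}=1_{i=j}\,\frac vM\,\langle k_\alpha k_{\alpha'}^\top\rangle.$$
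Put $G=\sum_iG_{i0}$, which has law $N(0,vI/2)$.

A *strategy* consists of $M$, the profiles, and a function
$$D(v,s,\mathbf z)=\sum_{i,\alpha}b_{i\alpha}(v,s,\mathbf z_{<i})\,z_{i\alpha}.$$
The scalar coefficients $b_{i\alpha}$ are bounded and Lipschitz, and they depend on $\mathbf z$ only through the blocks before $i$. The argument $v$ ranges over the values of $v(\cdot)$, and $s$ over a given compact convex subset of the plane.

A sequence of deterministic maps $s_n$ from the plane into that subset is *slow* if its Lipschitz constants are $O(1/h)$. Inside the coefficients, we extend $v(\cdot)$ to a Lipschitz function on the plane with the same range.

**Lemma A.1.** Let $s_n$ be slow.

(**a**) If $\Phi$ is continuous and $|\Phi(v,s,\mathbf z)|\le C(1+|\mathbf z|^2)$, then
$$E\left|\int\Big\{\Phi\big(v(x),s_n(x),\mathbf Z(x)\big)-E\Phi\big(v(x),s_n(x),\mathbf G^{v(x)}\big)\Big\}dx\right|\to0.$$

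(**b**) For a strategy $D$, put $D_n(x)=D(v(x),s_n(x),\mathbf Z(x))$. There are random, compactly supported, Lipschitz functions $w_n$ with
$$E\int_{\mathbb R^2}|\nabla w_n-D_n|\to0,\qquad E\int_{\mathbb R^2}w_n^2=o(h^2).$$
Moreover, $w_n$ vanishes wherever all the coefficients vanish.

**Proof.** (a) Fix distinct interior points $x,x'$. The covariance of $(\mathbf Z(x),\mathbf Z(x'))$ converges to that of independent arrays $\mathbf G^{v(x)},\mathbf G^{v(x')}$. This follows by integrating in polar coordinates; the centering contributes $O(h^2/L)$.

The $t$-th summand is at most $C(1+|\tilde\varepsilon_t|)/(n\tau r)\le C(1+|\tilde\varepsilon_t|)/\sqrt L$. Because $\tilde\varepsilon_t$ is square integrable and independent of $X_t$, Lindeberg's condition holds. So the pair converges in law.

Second moments converge too, so $|\mathbf Z(x)|^2$ is uniformly integrable for each interior $x$. By (A.2) and dominated convergence, we may therefore truncate $\Phi$ and assume that it is bounded. The second moment of the integral in (a) is then a double integral over $(x,x')$ with a bounded integrand. This integrand tends to zero almost everywhere, as one sees along subsequences on which $s_n(x)$ and $s_n(x')$ converge.

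(b) For $k_\alpha=c\omega+\gamma'\omega^\perp$, let
$$\Gamma(z)=\zeta_i(|z|)\gamma(z/|z|)-c\int_{|z|}^\infty\zeta_i(\varrho)\frac{d\varrho}{\varrho}.$$
This function is smooth and supported in $|z|\le r_{i-1}$, where it is bounded by $C(1+\log(r_{i-1}/|z|))$. Thus $\|\Gamma\|_{L_2}\le Cr_{i-1}$. Also $\nabla\Gamma-2\pi\kappa_{i\alpha}=\zeta_i'(|z|)\gamma(z/|z|)\,z/|z|$, which has $L_2$ norm $O(1)$.

Put $\psi_{i\alpha}(x)=-(2\pi\tau)^{-1}\xi(\Gamma(\cdot-x))$. By (A.1), uniformly in $x$,
$$E\psi_{i\alpha}^2\le\frac{Cr_{i-1}^2}L,\qquad E|\nabla\psi_{i\alpha}-Z_{i\alpha}|^2\le\frac CL,\qquad E|\nabla Z_{i\alpha}|^2\le\frac C{r_i^2}.$$
The coefficient $b_{i\alpha}$, viewed as a function of $x$, involves only $v$, $s_n$ and earlier blocks. Hence $E|\nabla b_{i\alpha}|^2\le C/r_{i-1}^2$ for almost every $x$.

Take $w_n=\sum b_{i\alpha}\psi_{i\alpha}$. Then
$$\nabla w_n-D_n=\sum\big[b_{i\alpha}(\nabla\psi_{i\alpha}-Z_{i\alpha})+\psi_{i\alpha}\nabla b_{i\alpha}\big].$$
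By Cauchy–Schwarz, its expected $L_1$ norm is $O(L^{-1/2})$. The other claims are immediate. □

### A.2 Two Gaussian control problems

Put $H(v,y)=\max_{p\in K}\{p\cdot y+\sqrt v\,V(p)\}$. In the next lemma $D$ stands for $D(v,s,\mathbf G^v)$, and the bounds hold for all admissible $(v,s)$.

**Lemma A.2.** Let $\eta\in(0,1)$.

(**a**) There is $\delta>0$ with the following property. For every $\eta'>0$ there is a strategy, defined for $s\in K$, whose coefficients all vanish when $s\notin K_{2\delta}$, and for which
$$E\,G\cdot D\ge\sqrt v\,V(s)-\eta,\qquad E\,d_K(s+D)^2\le\eta'^2.$$

(**b**) For every $R$ there is a strategy, defined for $|s|\le R$, for which
$$E\,c_K(s+G+D^\perp)\le H(v,s)+\eta.$$

**Proof.** It suffices to obtain, in place of $\eta$, an error that tends to zero with $\eta$.

*Preliminaries.* For a positive definite matrix $A$, put
$$k_A(\omega)=\frac{A^{-1}\omega}{\omega^\top A^{-1}\omega},\qquad j_A(\omega)=\frac{\omega}{\sqrt{\det A}\;\omega^\top A^{-1}\omega}.$$
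The area formula for an ellipse gives $\langle(\omega^\top A^{-1}\omega)^{-1}\rangle=\sqrt{\det A}$. Therefore
$$\langle\omega\cdot k_A\rangle=1,\qquad\langle k_A^\top Ak_A\rangle=\sqrt{\det A},\qquad\langle j_A^\top A^{-1}j_A\rangle=\frac1{\sqrt{\det A}}.\tag{A.4}$$
The map $k_A$ is the gradient profile of $\frac12\log(z^\top A^{-1}z)$. The map $j_A-\omega$ equals $\omega$ times a scalar function of mean zero. Hence $j_A=\omega+\tilde k_A^\perp$ for a gradient profile $\tilde k_A$.

We shall construct martingales $S_0=s,S_1,\dots,S_M$. Step $i$ uses a bounded profile $k^{(i)}$ determined by $(T_{i-1},S_{i-1})$, where $T_i=v(1-i/M)$. If this profile is $\sum b_\alpha k_\alpha$, the step is $\sum b_\alpha G_{i\alpha}$; rotated profiles give rotated steps. Its conditional covariance is $\frac vM\langle k^{(i)}k^{(i)\top}\rangle$. For a function $\Psi(T,p)$ with bounded derivatives of orders two and three, Taylor's formula gives
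$$E\Psi(0,S_M)-\Psi(v,s)=\frac vM\sum_{i=1}^ME\Big[\tfrac12\langle k^{(i)\top}\nabla^2\Psi\,k^{(i)}\rangle-\partial_T\Psi\Big]+O(M^{-1/2}),\tag{A.5}$$
with derivatives evaluated at $(T_{i-1},S_{i-1})$.

Two approximations turn these martingales into strategies.

First, $A$ will range over a compact set of positive definite matrices. Using a fine Lipschitz partition of unity $(\pi_\alpha)$ on that set, replace $k_A$ by $\sum\pi_\alpha(A)k_{A_\alpha}$, and do the same for $\tilde k_A$. Only finitely many profiles then occur. The identities (A.4) hold up to an arbitrarily small error, independent of $M$.

Second, once $M$ is fixed, the coefficients are bounded and locally Lipschitz in $(v,s,\mathbf z_{<i})$. Multiplying them by a wide smooth cutoff in $\mathbf z_{<i}$ makes them Lipschitz. This changes $D$ arbitrarily little in $L_2$, uniformly in $(v,s)$.

We suppress both errors below.

*Part (a).* Choose $\delta$ so that $V\le\eta$ outside $K_{3\delta}$, where $V$ is extended by zero. Let $\chi$ be Lipschitz with $1_{K_{3\delta}}\le\chi\le1_{K_{2\delta}}$. Let $\tilde V\in C_c^\infty(\mathbb R^2)$ equal $V$ on $K_\delta$ and satisfy $0\le\tilde V\le V$. Put $W(T,p)=\sqrt{T+\eta^2}\,\tilde V(p)$, and at $(T,p)$ use the profile
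$$k=\frac{\chi(p)V(p)}{\sqrt{T+\eta^2}}\;k_A,\qquad A=-\nabla^2V(p),$$
with $k=0$ where $\chi=0$. By (4) and (A.4),
$$\langle\omega\cdot k\rangle+\tfrac12\langle k^\top\nabla^2W\,k\rangle-\partial_TW=-\frac{(1-\chi)^2\tilde V}{2\sqrt{T+\eta^2}}\ge-\frac\eta{2\sqrt{T+\eta^2}}.$$

Let $D=S_M-s$. Orthogonality of martingale increments gives $E\,G\cdot D=\frac vM\sum_iE\langle\omega\cdot k^{(i)}\rangle$. Thus, by (A.5), for large $M$,
$$E\,G\cdot D\ge W(v,s)-EW(0,S_M)-\eta\sqrt v-O(M^{-1/2})\ge\sqrt v\,V(s)-C\eta.$$
The martingale stops once it leaves $K_{2\delta}$. Hence $d_K(S_M)\le\max_i|S_i-S_{i-1}|$, and the fourth moment of this maximum is $O(1/M)$. Taking $M$ large proves (a).

*Part (b).* We first build a smooth supersolution on the whole plane. The function $V_1(p)=(1+\eta)V(p/(1+\eta))$ solves (4) on $(1+\eta)K$. Choose $\delta$ so that the closure of $O=\{d_K<\delta\}$ lies in the interior of that set. Take a nonnegative $\hat V\in C_c^\infty(\mathbb R^2)$ equal to $V_1$ on $O$.

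Let $C_0=1+\max_K|p|^2$ and
$$\Psi_0=d_K*\phi_\beta+\beta|p|^2-C_0\beta.$$
For small $\beta>0$, we have $\Psi_0\le0$ on $K$ and $\Psi_0\ge d_K/2$ outside $O$. Everywhere $\nabla^2\Psi_0\ge2\beta I$.

Let $\vartheta$ be smooth, convex and zero on $(-\infty,0]$, with $\vartheta'=1$ on $[\delta/4,\infty)$. Then $\Psi_1=\vartheta\circ\Psi_0$ is nonnegative and convex, vanishes on $K$, and has bounded second and third derivatives. Outside $O$ it satisfies $\Psi_1\ge d_K/4$ and $\nabla^2\Psi_1\ge2\beta I$.

For a large constant $\Lambda$ and $0\le T\le\max v$, put
$$W(T,p)=\sqrt{T+\eta}\;\hat V(p)+\eta T-\Lambda\Psi_1(p),\qquad A=-\nabla^2W.$$
On $O$ we have $A\ge-\sqrt{T+\eta}\,\nabla^2V_1$. Outside $O$ we have $A\ge I/\eta$ if $\Lambda$ is large. So $A$ stays in a compact set of positive definite matrices and, using (4) on $O$,
$$\partial_TW\ge\frac1{2\sqrt{\det A}}\quad\text{everywhere}.\tag{A.6}$$

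Now let $U(T,y)=\max_{p\in\mathbb R^2}\{p\cdot y+W(T,p)\}$. By the implicit function theorem, $U$ has bounded derivatives of orders two and three. Also $\nabla^2U=A^{-1}$ and $\partial_TU=\partial_TW$, with the right sides evaluated at the maximizer. Since $W\ge0$ on $K$, we have $U\ge c_K$.

For $|y|\le R$ and $p\notin O$,
$$p\cdot y+W(T,p)\le c_K(y)+C+(R-\Lambda/4)\,d_K(p).$$
For large $\Lambda$ the maximizer therefore lies in $O$, and
$$U(v,y)\le(1+\eta)H(v+\eta,y)+\eta v.$$

At $(T,y)$ use the profile $j_A$, with $A=(\nabla^2U(T,y))^{-1}$. Then $S_M$ has the form $s+G+D^\perp$. By (A.4) and (A.6), every summand in (A.5) for $\Psi=U$ is nonpositive. Hence
$$Ec_K(S_M)\le EU(0,S_M)\le U(v,s)+O(M^{-1/2}),$$
which proves (b). □

### A.3 Returning to Lipschitz functions

The next lemma is a scalar form of the truncation theorem of Müller (1999). We include a proof.

**Lemma A.3.** Let $u$ be Lipschitz on $\mathbb X$, and let $0<\kappa<1$. There is a Lipschitz $\tilde u$ with $\nabla\tilde u\in(1+\kappa)K$ almost everywhere and
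$$|\{\tilde u\ne u\}|\le C\kappa^{-3}\int d_K(\nabla u).$$

**Proof.** Let $d^*$ be the Hardy–Littlewood maximal function of $d=d_K(\nabla u)1_{\mathbb X}$. Take $x,x'\in\mathbb X$ with distance $\Delta$ and midpoint $\bar x$. For $\beta\le\frac12$, the square $S=\bar x+\beta\Delta(\mathbb X-\bar x)$ lies in $\mathbb X$. For almost every $z\in S$,
$$u(z)-u(x')\le c_K(z-x')+2\Delta\int_0^1d\big(x'+t(z-x')\big)dt.$$
A similar bound holds for $u(x)-u(z)$. Add the two and average over $S$. This square has area $\beta^2\Delta^2$ and lies within distance $2\Delta$ of both points, so
$$u(x)-u(x')\le c_K(x-x')+C\beta\Delta+C\beta^{-2}\Delta\big(d^*(x)+d^*(x')\big).$$
Let $\beta$ be a small multiple of $\kappa$. For $x,x'$ in $E=\mathbb X\cap\{d^*\le\beta^3\}$, the right side is at most $(1+\kappa)c_K(x-x')$. Extend $u|_E$ by McShane's formula, or take $\tilde u=0$ if $E$ is empty. The weak-type maximal inequality bounds $|\mathbb X\setminus E|$. □

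For $\theta\in\Theta$, let $\theta^h$ be its McShane extension convolved with $\phi_h$. Then $\theta^h|_{\mathbb X}\in\Theta$ and $\|\theta^h-\theta\|_\infty\le Ch$. The gradient $\nabla\theta^h$ takes values in $K$ and has Lipschitz constant at most $C_1/h$.

**Lemma A.4.** (**a**) For every deterministic sequence $\theta_n\in\Theta$,
$$\sup\{I_n(f):f\in\Theta,\ \|f-\theta_n\|_\infty\le Ch\}\ge\mathcal V(\theta_n)-o_P(1).$$

(**b**) For every uniformly bounded sequence of deterministic measurable maps $y_n:\mathbb X\to\mathbb R^2$,
$$\sup_{\theta\in\Theta}\Big\{I_n(\theta)+\int y_n\cdot\nabla\theta^h\Big\}\le\int H(v,y_n)+o_P(1).$$

**Proof.** (a) The sequence $s_n=\nabla\theta_n^h$ is slow. By Jensen's inequality, $\mathcal V(\theta_n^h)\ge\mathcal V(\theta_n)-Ch$.

Fix $\eta$, take $\delta$ from Lemma A.2(a), and choose $\kappa$ so that $\kappa\max_K|p|\le\eta\delta$. Take the strategy of that lemma, for an $\eta'\le1$ to be chosen last. Let $D_n,w_n$ be as in Lemma A.1, and put $u=\theta_n^h+w_n$. Both parts of Lemma A.1 together give
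$$\limsup E\int d_K(\nabla u)\le\eta'.$$

Apply Lemma A.3, and set $f_1=\eta\theta_n^h+(1-\eta)\tilde u$. Our choice of $\kappa$ ensures that $\nabla f_1\in K$ almost everywhere on $\{s_n\in K_\delta\}$.

To handle the remaining region, put $c=\min(1,\delta/C_1)$ and
$$b=ch\big(\operatorname{dist}(s_n,\partial K)-\delta\big)_+,\qquad f=\max\{\theta_n^h-b,\ \min(f_1,\theta_n^h+b)\}.$$
Note that $|\nabla b|\le\delta$. Almost everywhere on $\{b>0\}$, the gradient of $f$ is $\nabla f_1$ or $s_n\pm\nabla b$, and so lies in $K$. Almost everywhere on $\{b=0\}$ it equals $s_n$. Thus $f\in\Theta$ and $\|f-\theta_n\|_\infty\le Ch$, with $C$ independent of $\eta$.

If $w_n(x)\ne0$, then $s_n(x)\in K_{2\delta}$, and so $b(x)\ge c\delta h$. Consider the set
$$B_n=\{\tilde u\ne u\}\cup\{|w_n|>c\delta h\}\cup\{|\nabla w_n-D_n|>\eta\}.$$
Outside $B_n$ we have $f=\theta_n^h+(1-\eta)w_n$. Consequently $|\nabla f-s_n-(1-\eta)D_n|\le\eta$ almost everywhere outside $B_n$. On $B_n$ this difference is at most $C+|D_n|$.

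Lemmas A.1 and A.3 give $\limsup E|B_n|\le C\kappa^{-3}\eta'$. Since $|D|\le C+d_K(s+D)$, we also have $\limsup E\int|D_n|^2\le C$, independently of the strategy. Therefore
$$\limsup E\Big|I_n(f)-\int J\cdot\big(s_n+(1-\eta)D_n\big)\Big|\le C\eta+C\limsup\Big(E\int_{B_n}|J|^2\Big)^{1/2}.$$
For any $\lambda>0$, Lemma A.1(a) gives
$$\limsup E\int_{B_n}|J|^2\le C\lambda\kappa^{-3}\eta'+\sup_vE(|G|^2-\lambda)_+.$$
Choose $\lambda$, and then $\eta'$, to make this at most $\eta^2$.

Finally, Lemmas A.1(a) and A.2(a) give
$$\int J\cdot\big(s_n+(1-\eta)D_n\big)\ge\mathcal V(\theta_n^h)-C\eta-o_P(1).$$
Since $\eta$ is arbitrary, (a) follows from Markov's inequality.

(b) Extend $y_n$ by zero, and put $s_n=y_n*\phi_h$. This sequence is slow. Uniformly in $\theta$, Fubini's theorem and Jensen's inequality give
$$\int y_n\cdot\nabla\theta^h=\int s_n\cdot\nabla\theta+O(h),\qquad\int H(v,s_n)\le\int H(v,y_n)+O(h).$$

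Use the strategy of Lemma A.2(b). For the McShane extension of $\theta$ we have $\int_{\mathbb R^2}(\nabla w_n)^\perp\cdot\nabla\theta=0$, because $w_n$ has compact support. By Lemma A.1(b) and (A.2), it follows that $\sup_\Theta|\int D_n^\perp\cdot\nabla\theta|=o_P(1)$. Hence, uniformly in $\theta$,
$$\int(s_n+J)\cdot\nabla\theta\le\int c_K(s_n+J+D_n^\perp)+o_P(1)\le\int H(v,s_n)+\eta+o_P(1).$$
The last step uses Lemma A.1(a). Let $\eta\to0$. □

### A.4 The sample criterion

Take $h=n^{-1/4}$ and $r=\max(N^{-1},n^{-1/2})$. Then $\tau=\tau_n$ and $h^2=n^{-1/2}=o(\tau)$.

For $\theta\in\Theta$ and $u=\Pi\theta-\theta^*$, write
$$F_n(\theta):=Q_n(\theta^*)-Q_n(\Pi\theta)=\xi(u)-R_n(u).\tag{A.7}$$
For least squares, $e_t=\sigma^*(X_t)\varepsilon_t$ and $R_n(u)=(2n)^{-1}\sum u(X_t)^2$. For quantiles, $e_t=q-1\{\varepsilon_t\le0\}$ and
$$R_n(u)=n^{-1}\sum_t\int_0^{u(X_t)}\big(1\{\sigma^*(X_t)\varepsilon_t\le z\}-1\{\varepsilon_t\le0\}\big)dz.$$
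In both cases $v$ agrees with Section 3, and $F_n$ is concave.

The next lemma and the proof of Theorem 1 use only the right side of (A.7). They therefore remain valid for any $\xi$ as in Section A.1, a fact needed for Theorem 3.

Put
$$\tilde F_n(\theta)=\tau I_n(\theta)-\tfrac12\|\theta-\theta^*\|^2,\qquad\mathcal B_\Lambda=\{\theta\in\Theta:\|\theta-\theta^*\|^2\le\Lambda\tau\}.$$

**Lemma A.5.** For fixed $\Lambda$, we have $\sup_{\mathcal B_\Lambda}|F_n-\tilde F_n|=o_P(\tau)$, uniformly.

**Proof.** In this proof, functions are extended from $\mathbb X$ by even reflection. Decompose $u$ as
$$[\Pi\theta-(\Pi\theta)*\phi_r]+(\Pi\theta-\theta)*\phi_r+\theta*(\phi_r-\phi_h)+(\theta-\theta^*)*\phi_h+[\theta^**\phi_h-\theta^*],$$
and apply $\xi$ to each term.

1. The first term is bounded by $Cr$. If $r=n^{-1/2}$, it therefore contributes $O_P(n^{-1/2})$. If $r=1/N$, then on each grid square it is a combination of at most 16 fixed bounded functions $T_j-T_j*\phi_r$. The coefficients are differences of nearby consequents, and are $O(r)$. By (A.1), the expected supremum of its contribution is $O(r^2n^{-1/2})$ per square, and $O(n^{-1/2})$ in total.
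2. The second contributes at most $Cr\|\xi*\phi_r\|_{L_1}=O_P(n^{-1/2})$.
3. The third contributes $\tau I_n(\theta)+O_P(\tau h)$, by (A.2) and (A.3).
4. The fourth contributes at most $C\|\theta-\theta^*\|\,\|\xi*\phi_h\|_{L_2}=O_P(\sqrt\tau\,n^{-1/4})$.
5. The fifth is deterministic and bounded by $Ch$. It contributes $O_P(hn^{-1/2})$.

Thus $\xi(u)=\tau I_n(\theta)+o_P(\tau)$, uniformly on $\mathcal B_\Lambda$.

It remains to treat $R_n$. The functions $u$ have a common Lipschitz constant, and $\|u\|=\|\theta-\theta^*\|+O(h)$. In particular, $\|u\|_\infty\le b_n$ for a deterministic sequence $b_n\to0$. Divide $\mathbb X$ into $\lceil1/h\rceil^2$ equal squares. On each of them, $u$ varies by $O(h)$.

For least squares, each square has an expected count of order $\sqrt n$. By Chernoff's bound, all counts equal their means up to a factor $1+o_P(1)$, simultaneously.

For quantiles, count in each square $S$ the observations with $\sigma^*(X_t)\varepsilon_t$ between 0 and $jh$, for integers $1\le|j|\le b_n/h+C$. The mean count is $(1+o(1))n|j|h\int_Sa$, which is at least a constant times $n^{1/4}$. So the same simultaneous approximation holds. The counts and the summands of $R_n$ are monotone on each side of zero, so we may bracket $u$ on $S$ by multiples of $h$.

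In both cases, summing over the squares gives
$$R_n(u)=\tfrac12(1+o_P(1))\|u\|^2+O_P(h\|u\|+h^2).$$
This equals $\frac12\|\theta-\theta^*\|^2+o_P(\tau)$. □

### A.5 Proofs of the theorems

**Proof of Theorem 1.** Strong concavity gives $\frac12\|\bar\theta_n-\theta^*\|^2\le\bar F_n(\bar\theta_n)-\bar F_n(\theta^*)$. Hence
$$\|\bar\theta_n-\theta^*\|^2\le\tau\big[\mathcal V(\bar\theta_n)-\mathcal V(\theta^*)\big]\le\tau V(p_K)\int\sqrt v.\tag{A.8}$$

*Localization.* Write $\hat\theta_n=\Pi\tilde\theta$, where $\tilde\theta$ maximizes $F_n$ on $\Theta$. We have $\sup_\Theta|I_n|\le C\int|J|=O_P(1)$. By Lemma A.5, for large $\Lambda$ and with limiting probability arbitrarily close to one,
$$F_n(\theta)<F_n(\theta^*)\quad\text{whenever }\|\theta-\theta^*\|^2=\Lambda\tau.$$
On this event, concavity forces $\tilde\theta\in\mathcal B_\Lambda$.

*Upper bound.* Fix $\eta>0$. For $p\in K$, let $p'=(1-\beta)p$ and $y=-\sqrt v\,\nabla V(p')$. The maximum defining $H(v,y)$ is attained at $p'$. By concavity,
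$$H(v,y)-y\cdot p=\sqrt v\,\big[V(p')+\beta\nabla V(p')\cdot p\big]\le\sqrt v\,\big[V(p')+\beta\nabla V(0)\cdot p\big].$$
For a small fixed $\beta>0$ this is at most $\sqrt v\,V(p)+\eta$, and $|y|$ is bounded by a constant $R$.

Consider
$$\tau\int\big[H(v,y)-y\cdot\nabla\theta\big]-\tfrac12\|\theta-\theta^*\|^2,\tag{A.9}$$
for $\theta\in\Theta$ and measurable fields $|y|\le R$. We have just shown that for each $\theta$ some $y$ makes (A.9) at most $\max\bar F_n+\eta\tau$.

The expression is concave in $\theta$. It is convex and weakly lower semicontinuous in $y$, which ranges over a weakly compact convex subset of $L_2$. By the minimax theorem, a single deterministic field $y_n$ achieves the same bound for every $\theta$.

Apply this bound to $\theta^h$, and use Lemma A.4(b). On $\mathcal B_\Lambda$ we have $\|\theta^h-\theta^*\|^2=\|\theta-\theta^*\|^2+o(\tau)$. Since $\eta$ is arbitrary, we obtain
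$$\sup_{\mathcal B_\Lambda}\tilde F_n\le\max\bar F_n+o_P(\tau).\tag{A.10}$$

*Lower bound.* Lemma A.4(a), applied to $\bar\theta_n$, gives $f\in\Theta$ with
$$\|f-\bar\theta_n\|_\infty\le Ch,\qquad\tilde F_n(f)\ge\max\bar F_n-o_P(\tau).$$
By (A.8), $f\in\mathcal B_\Lambda$ for large $\Lambda$.

*Conclusion.* Since $F_n(\tilde\theta)\ge F_n(f)$, Lemma A.5 and (A.10) show that $F_n(\tilde\theta)$, $\tilde F_n(\tilde\theta)$ and $\tilde F_n(f)$ all equal $\max\bar F_n+o_P(\tau)$. This proves (ii).

Because $I_n$ is linear, (A.10) also gives
$$\tfrac18\|\tilde\theta-f\|^2=\tilde F_n\Big(\frac{\tilde\theta+f}2\Big)-\frac{\tilde F_n(\tilde\theta)+\tilde F_n(f)}2=o_P(\tau).$$
Together with $\|\hat\theta_n-\tilde\theta\|_\infty\le Ch$, this proves (i).

For fixed $\theta^*$, (A.8) gives $\bar\theta_n\to\theta^*$ and $\mathcal V(\bar\theta_n)\ge\mathcal V(\theta^*)$. Upper semicontinuity then gives $\mathcal V(\bar\theta_n)\to\mathcal V(\theta^*)$. Using (A.8) again, $\|\bar\theta_n-\theta^*\|^2=o(\tau)$, and (iii) follows. □

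**Proof of Theorem 2.** Part (i) follows from Theorem 1(i) and (A.8).

For (ii), choose $p$ and $\beta>0$ so that the closed disc of radius $\beta$ about $p$ lies in $O$. Put
$$\theta^0(x)=p\cdot x,\qquad\theta_n^*(x)=\theta^0(x)+\beta\lambda\sin(x_1/\lambda),\qquad\lambda=c_1\sqrt\tau.$$
By periodic averaging and strict concavity of $V$, the difference $\mathcal V(\theta^0)-\mathcal V(\theta_n^*)$ converges to some $\gamma>0$ that does not depend on $c_1$.

The inequality $\bar F_n(\bar\theta_n)\ge\bar F_n(\theta^0)$ gives $\mathcal V(\bar\theta_n)\ge\mathcal V(\theta^0)-Cc_1^2$. Fix $c_1$ so that $Cc_1^2\le\gamma/2$.

Let $u=\bar\theta_n-\theta_n^*$. The field $y=\sqrt v\,\nabla V(\nabla\theta_n^*)$ is bounded and has Lipschitz constant $O(1/\lambda)$. Concavity and integration by parts give
$$\gamma/2-o(1)\le\mathcal V(\bar\theta_n)-\mathcal V(\theta_n^*)\le\int y\cdot\nabla u\le C\|u\|/\lambda+C\|u\|_\infty.$$
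By (A.8) and the Lipschitz bound, $\|u\|_\infty\to0$. Thus $\liminf\|u\|^2/\tau>0$, and Theorem 1(i) completes the proof. □

**Proof of Theorem 3.** Let $P_n$ be the empirical law of the inputs, and put $\hat u=\hat\theta_n-\theta^*$. Define
$$F(t)=\max_{\theta\in\Pi\Theta}\Big\{\xi(\theta-\theta^*-tg)-\tfrac12P_n(\theta-\theta^*-tg)^2\Big\}.$$
The objective is jointly concave in $(\theta,t)$, so $F$ is concave. Evaluating the objective at $\hat\theta_n$ gives
$$F(t)\ge F(0)+t\beta_n-\tfrac12t^2P_ng^2,\qquad\beta_n=P_n(g\hat u)-\xi(g).$$
Hence $F$ is differentiable at zero with derivative $\beta_n$. For $t>0$, concavity now gives
$$\frac{F(t)-F(0)}t\le\beta_n\le\frac{F(0)-F(-t)}t.$$

For small fixed $|t|$, the surface $\theta^*+tg$ belongs to $\Theta$. Theorem 1(iii), applied to that surface, gives $F(t)/\tau\xrightarrow{P}\mathcal V(\theta^*+tg)$. Let $n\to\infty$ and then $t\to0$. It follows that $\beta_n/\tau$ converges in probability to the right side of (8). Also $\xi(g)=O_P(n^{-1/2})=o_P(\tau)$.

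It remains to replace $P_n$ by $P_X$. For fixed $s$, put $\xi_s(u)=\xi(u)+s(P_n-P_X)(gu)$. This is the noise of Section A.1 with $\sigma_0=sg$, and its variance density is $v+s^2g^2\rho$. Define
$$F^\dagger(s)=\max_{\theta\in\Pi\Theta}\Big\{\xi_s(\theta-\theta^*)-\tfrac12P_n(\theta-\theta^*)^2\Big\}.$$
The proof of Theorem 1(iii) gives
$$F^\dagger(s)/\tau\xrightarrow{P}\int\sqrt{v+s^2g^2\rho}\;V(\nabla\theta^*)=\mathcal V(\theta^*)+O(s^2).$$
On the other hand, $F^\dagger(s)\ge F^\dagger(0)+s(P_n-P_X)(g\hat u)$. Use both signs of $s$, and let $s\to0$ after $n\to\infty$. This yields $(P_n-P_X)(g\hat u)=o_P(\tau)$, and proves (8).

Finally, take $g=\theta^*-p_K\cdot x$. By strict concavity, the limit in (8) is negative unless $\nabla\theta^*=p_K$ almost everywhere. The limit is continuous in $g$ for the $W^{1,1}$ norm, and polynomials are dense in $W^{1,1}(\mathbb X)$. This gives the last assertion. □

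**Proof of Theorem 4.** Take $\sigma=0$ and $\sigma_0=1$, so that $\xi=P_n-P_X$ and $v=\rho$. Kantorovich duality gives
$$\mathsf W_n=\sup\{\xi(\theta):\theta\in\Theta,\ \theta(0)=0\}.$$
Choose $r=n^{-1/2}$ and $h=1/\log n$. Then $\tau^2\sim\log n/(4\pi n)$. After extension by reflection, write
$$\theta=(\theta-\theta*\phi_r)+\theta*(\phi_r-\phi_h)+\theta*(\phi_h-\phi_1)+\theta*\phi_1.$$

We bound the supremum of each contribution to $\xi(\theta)$ in $L_2(P)$. The first is $O(r)$. The fourth is at most $C\|\xi*\phi_1\|_{L_1}$, and so is $O(n^{-1/2})$. For the third, use (A.3) with the scales $(h,1)$ in place of $(r,h)$. Together with (A.1), this gives $O(\sqrt{\log\log n/n})$. The second is given by (A.3) itself.

Consequently $\mathsf W_n/\tau$ is bounded in $L_2(P)$ and equals $\sup_\Theta I_n+o_P(1)$.

By symmetry and uniqueness of $V$, we have $p_K=0$. Lemma A.4(a) with $\theta_n=0$, and Lemma A.4(b) with $y_n=0$, give
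$$\sup_\Theta I_n\xrightarrow{P}V(0)\int\sqrt\rho.$$
The $L_2(P)$ bound gives convergence in mean as well. □
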